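# Systematic Disagreement in Annotation Studies: Detection Limits and Optimal Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subjective measurement is defined relative to a population of annotators. We determine how precisely an annotation study can establish whether that choice matters. The parameter is the sensitivity $s$, the largest root-mean-square change in the document-level measurements per unit of reweighting of the population. Documents and annotators are sampled independently, responses are binary, and nobody evaluates a document twice. A study collects $B$ labels, at most $m$ per document and $K$ per annotator, with $2\le m\le K$. For fixed caps, uniform random matching has a sharp threshold for consistent minimax detection at $s=\{(m-1)(K-1)\}^{-1/4}$, however large the budget. Disjoint panels, in which the same annotators share all their documents, instead detect at rate $B^{-1/8}$, with the best constant among preassigned designs. They also estimate weighted corpus means with exactly the same variance. Our main result covers all adaptive designs and all tests. The minimax detection limit is of order $(BmK)^{-1/8}$ when $B\ge mK(\log B)^4$. Otherwise, including when there are no caps, it is $B^{-1/4+o(1)}$. Preassigned panels attain both rates.

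# 1 Introduction

Tone, slant and toxicity have no verifiable true value. Jiang (2026) gives such variables a precise meaning by fixing a reference population of annotators and averaging its responses to each document. That paper then develops inference and budget allocation for studies in which each annotator evaluates several documents. Its guarantees require annotators to be drawn from the reference population, whereas in practice they come from a platform or a research team. If people disagree only through momentary noise, the difference is harmless. If they hold persistent views, another pool would have produced other measurements. There is evidence that this happens (Plank, 2022; Gordon et al., 2022; Jha, 2026). A researcher therefore needs to know which case applies, and would like to learn it from the study's own labels.

Familiar diagnostics cannot settle the question. Demographic comparisons find only divisions that follow recorded characteristics (Tsirmpas and Pavlopoulos, 2026), and an overall agreement rate does not separate noise from persistent views. Suppose there are two unrecorded camps of equal size. On every document, one camp answers "negative" with probability 70% and the other with probability 30%, and the direction varies at random across documents. The labels of any one annotator look like coin tosses, and so do the labels of any one document. Yet recruiting from a single camp would change every measurement. The camps can be seen only around cycles of the assignment graph, as when two annotators share two documents. The assignment thus determines what can be learned.

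We measure systematic disagreement by a sensitivity parameter $s$. It bounds the effect of any reweighting of the annotators on any weighted corpus mean. Its square is also the largest value, over normalized targets, of the annotator-reuse term in Jiang's variance formula. We ask for the smallest $s$ that can be distinguished from zero with $B$ labels, at most $m$ per document and $K$ per annotator, where $2\le m\le K$. Throughout, documents and annotators are independent draws, responses are binary, and no annotator sees a document twice.

Our first result concerns the uniform random matching proposed by Jiang (2026). For fixed caps, a uniformly consistent test exists above $s=\{(m-1)(K-1)\}^{-1/4}$ and does not exist below it. That paper's application uses $m=2$ and $K=8$. With these caps, the power of any 5% test against the two camps above stays below 12% as the budget grows without bound.

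Our second result removes this barrier. Divide the study into disjoint panels, each with $m$ annotators who evaluate the same $K$ documents. This leaves the variance of the prediction-assisted estimator of a weighted mean unchanged. For fixed caps, panels attain the exact asymptotic minimax detection limit among all designs chosen in advance.

Our main result allows the researcher to react to every label. One might reassign annotators who appear to agree, or concentrate on documents that appear divisive. We prove that no such strategy improves the order $(BmK)^{-1/8}$ attained by panels when $B\ge mK(\log B)^4$. For larger caps, or none, the limit is $B^{-1/4}$ up to a factor $B^{o(1)}$. The two lower bounds use different arguments. The first constructs a population whose posterior remains an Ising model after every label. The second bounds the information at one signal strength by a small multiple of the information at roughly twice that strength, and iterates.

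Karger et al. (2014) show that random regular assignment is order-optimal for recovering a binary ground truth, and that adaptivity gives no gain in order. For our question, the second conclusion survives when the caps bind, but the first fails. Our threshold for random matching is of Kesten–Stigum type, and its proof adapts the cycle counts of Mossel et al. (2015); see also Lelarge et al. (2015). Signed four-cycles are established statistics for fully observed networks (Jin et al., 2021). The extremal role of complete bipartite graphs goes back to Kahn (2001) and Galvin and Tetali (2004). Related lower bounds treat non-adaptive queries and low-degree tests (Mardia et al., 2024), planted cliques (Rácz and Schiffer, 2020), and matrix–vector queries (Simchowitz et al., 2018). We know of no earlier bounds of the present orders for adaptive assignment.

Section 2 defines the sensitivity and Section 3 the designs. Section 4 treats preassigned designs, Section 5 adaptive designs, and Section 6 concludes. The longer proofs are in the appendix.

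# 2 Model

## 2.1 Annotation outcomes

We use the response model of Jiang (2026), with a corpus large enough that sampled documents can be treated as independent.

**(M1) Sampling.** Documents $W_1,W_2,\dots$ are i.i.d. Annotator types $\theta_1,\theta_2,\dots$ are i.i.d. and independent of the documents.

**(M2) Responses.** Given all documents and types, the potential responses $Y_{ij}\in\{-1,1\}$ are independent, with means $f(\theta_i,W_j)$.

A *population* consists of the two distributions and the measurable function $f$. All three are unknown and unrestricted. The measurement for document $w$ is $\mu(w)=\mathbb E f(\theta,w)$. For a weight function $a$, the corpus target is $\Phi(a)=\mathbb E[a(W)\mu(W)]$. Norms and inner products of functions of $w$ are taken in $L^2$ of the document distribution.

## 2.2 Sensitivity to the reference population

Persistent differences between annotators are described by

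$$\tau(w,w')=\operatorname{Cov}_\theta\{f(\theta,w),f(\theta,w')\},\qquad \tau(a)=\mathbb E[a(W)a(W')\tau(W,W')],$$

where $W'$ is an independent copy of $W$. Define the *sensitivity* $s$ and a companion quantity $\rho$ by

$$s^2=\sup_{\|a\|\le1}\tau(a),\qquad \rho=\mathbb E[\tau(W,W')^2].$$

Thus $s$ is the largest singular value of the kernel $f-\mu$, and $\rho$ is the sum of the fourth powers of its singular values. In particular $\rho\ge s^4$.

Suppose the population of interest has density $\omega(\theta)$ relative to the recruited one, and write $\mu^\omega$ and $\Phi^\omega$ for its measurements and targets. Since $\mu^\omega-\mu=\mathbb E_\theta[(\omega-1)(f-\mu)]$,

$$\|\mu^\omega-\mu\|\le s\sqrt{\operatorname{Var}\omega},\qquad |\Phi^\omega(a)-\Phi(a)|\le s\,\|a\|\sqrt{\operatorname{Var}\omega}. \tag{2.1}$$

The constant $s$ cannot be reduced. When $s>0$, the leading singular function of the type is bounded and has mean zero, so a small multiple of it is an admissible $\omega-1$. When $s=0$, annotators are interchangeable and no reweighting changes any measurement.

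**Two camps.** For $\sigma\in[0,1]$, let $P_\sigma$ be the population in which annotators and documents carry independent fair signs $u_i$ and $v_j$, and $f=\sigma u_iv_j$. It has $\mu=0$ and $s=\sigma$. Under $P_0$ all labels are fair coin tosses. The example in the introduction is $P_{0.4}$.

# 3 Annotation design

## 3.1 Budget, depth and workload

**(D1) Admissible designs.** At each step the researcher selects an annotator and a document, each either new or previously used, and observes the label. The selection may depend on all earlier labels and on an independent random seed. No pair is selected twice. There are at most $B$ labels in total, $m$ per document and $K$ per annotator, where $2\le m\le K\le\infty$.

A design is *preassigned* if its selections depend only on the seed. It is *regular* if it uses exactly $B$ labels and every document and annotator that it uses reaches the cap. Two regular designs are of particular interest.

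**(D2) Uniform matching.** The assignment is drawn uniformly from the simple bipartite graphs on $B/K$ annotators of degree $K$ and $B/m$ documents of degree $m$.

**(D3) Panels.** The assignment is a disjoint union of complete bipartite graphs, each with $m$ annotators and $K$ documents.

For these designs we take $B$ to be a multiple of $mK$. For weighted means the choice between them is immaterial. Let $a$ and a machine prediction $g$ be bounded functions observed on the whole corpus, and put

$$\widehat\Phi(a)=\mathbb E[a(W)g(W)]+\frac1B\sum_{(i,j)\text{ assigned}}a(W_j)\{Y_{ij}-g(W_j)\}.$$

**Proposition 1** (Panels are free for weighted means)**.** *Under (M1)–(M2), every regular preassigned design makes $\widehat\Phi(a)$ unbiased, with*

$$B\operatorname{Var}\widehat\Phi(a)=m\operatorname{Var}\{a(\mu-g)\}+\mathbb E[a^2(1-\mu^2)]+(K-1)\tau(a).$$

*Proof.* Each summand has mean $\mathbb E[a(\mu-g)]$ and variance $\operatorname{Var}\{a(\mu-g)\}+\mathbb E[a^2(1-\mu^2)]$. It has covariance $\operatorname{Var}\{a(\mu-g)\}$ with each of the $m-1$ other summands on its document, and $\tau(a)$ with each of the $K-1$ other summands from its annotator. It is independent of the rest. □

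The proposition does not cover measurements based on pairs of responses, whose variance can be larger under panels.

## 3.2 The detection limit

Fix $\alpha\in(0,1/2)$. A design and a test *detect at level $\sigma$* if they reject with probability at most $\alpha$ in every population with $s=0$, and at least $1-\alpha$ in every population with $s\ge\sigma$. Let $s^*$ be the infimum of the levels detectable under (D1). Let $s^*_{\rm pre}$ be the infimum over preassigned designs.

These limits also govern robust inference. If a test detects at level $\sigma$, failure to reject certifies (2.1) with $\sigma$ in place of $s$, for all $a$ and $\omega$ at once. The certificate is falsely issued with probability at most $\alpha$. Conversely, let $\bar s$ be any upper confidence bound for $s$ with coverage $1-\alpha$, and let $\sigma<s^*$. Then $\bar s\ge\sigma$ with probability greater than $\alpha$ in some population of interchangeable annotators. Otherwise, rejecting when $\bar s\ge\sigma$ would detect at level $\sigma$.

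# 4 Detection under preassigned designs

In this section $m$ and $K$ are finite and fixed, $B\to\infty$, and

$$\Delta=(m-1)(K-1).$$

## 4.1 Uniform matching

A uniformly random graph has a bounded expected number of cycles of each fixed length, whatever its size. Additional labels therefore add almost no short cycles.

**Theorem 1** (Threshold for uniform matching)**.** *Maintain (M1)–(M2) and (D2). Fix $\sigma\in(0,1]$ and put $\lambda=\Delta\sigma^4$.*

*(i) If $\lambda<1$, the Kullback–Leibler divergence between the laws of the data satisfies*

$$\limsup_{B\to\infty}\mathrm{KL}(P_\sigma\,\|\,P_0)\le\tfrac12\{-\log(1-\lambda)-\lambda\}.$$

*Hence no test of $s=0$ against $s\ge\sigma$ has both error probabilities tending to zero.*

*(ii) If $\lambda>1$, there are tests whose error probabilities tend to zero uniformly over $s=0$ and $s\ge\sigma$.*

For $m=2$, $K=8$ and $\sigma=0.4$, the bound in (i) is below $0.0092$. By Pinsker's inequality, limiting power exceeds size by less than $0.07$.

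## 4.2 Panels

Panels have an exact optimality property that holds in every population. Given a population $P$, let $P^\circ$ be obtained by replacing $f(\theta,w)$ with $\mu(w)$.

**Proposition 2** (Extremality of panels)**.** *For every $P$, panels maximize the $\chi^2$ divergence of the labels under $P$ from those under $P^\circ$, among all regular preassigned designs with the same $B$, $m$ and $K$.*

*Proof.* It suffices to consider a fixed assignment. Let $p(y\mid\boldsymbol\theta)$ be the law of a document's $m$ labels given its annotators' types, and let $p(y)$ be its average. Under $P^\circ$ the documents' label vectors are i.i.d. with law $p$. Give each annotator two independent types. Then $1+\chi^2=\mathbb E\prod_jF_j$, where

$$F_j=\sum_{y:\,p(y)>0}\frac{p(y\mid\boldsymbol\theta)\,p(y\mid\boldsymbol\theta')}{p(y)}\ge0$$

is evaluated at the two type vectors of document $j$'s annotators. Each annotator enters $K$ factors. The generalized Hölder inequality of Finner (1992) therefore gives $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^K)^{1/K}$. The right side does not depend on the assignment, and panels attain it. □

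This is the argument used for graph homomorphisms by Lubetzky and Zhao (2015). The next theorem turns the comparison into an exact statement about power. Write $z_\alpha$ for the upper $\alpha$ quantile of the standard normal distribution.

**Theorem 2** (Exact limit for preassigned designs)**.** *Under (M1)–(M2) and (D1), with $m$ and $K$ fixed,*

$$s^*_{\rm pre}=\{1+o(1)\}\left\{\frac{16z_\alpha^2}{B(m-1)(K-1)}\right\}^{1/8},$$

*and panels attain this limit.*

With $m=2$ the optimal test is simple. It asks whether the agreement rates of the annotator pairs vary more than binomial sampling allows. For $K=8$ and $\alpha=0.05$, the first-order formula reaches $0.4$ at about 9,400 labels.

# 5 Detection under adaptive designs

## 5.1 The minimax limit

We now allow every design in (D1), and let the caps depend on the budget.

**Theorem 3** (Detection limit over all designs)**.** *Maintain (M1)–(M2) and (D1), with $B\ge3$ and $2\le m\le K\le\infty$. There are constants $c,C>0$, depending only on $\alpha$, with the following properties.*

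*(i) A preassigned union of disjoint panels, of several sizes, gives*

$$s^*\le s^*_{\rm pre}\le C\left\{(BmK)^{-1/8}+B^{-1/4}(\log B)^{1/2}\right\}.$$

*(ii) If $B\ge mK(\log B)^4$, then $s^*\ge c\,(BmK)^{-1/8}$.*

*(iii) For all caps, $s^*\ge c\,B^{-1/4}\,2^{-\sqrt{\log_2B}}$.*

*Consequently, $s^*$ is of order $(BmK)^{-1/8}$ when $B\ge mK(\log B)^4$, and $s^*=B^{-1/4+o(1)}$ otherwise.*

The last sentence follows because the first term in (i) is the larger one exactly when $B\ge mK(\log B)^4$.

In that range, depth and workload enter only through their product. Detecting a given sensitivity $\sigma$ takes of order $\sigma^{-8}/(mK)$ labels, so doubling either cap halves the order of the required budget. Reuse raises the variance of a corpus mean, but it is what makes systematic disagreement visible.

The difficulty in (ii) and (iii) is that an adaptive assignment graph depends on the labels, so its cycles cannot be counted separately from their signs. For (ii), we track the posterior correlation between each annotator and each document until that pair is queried. For (iii), we observe that the squared likelihood ratio factors into two terms. One depends only on the graph. The other is the likelihood ratio of another adaptive study facing a stronger signal.

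## 5.2 Extensions

**Rating scales.** A response in $[-1,1]$ can be randomly rounded to $\pm1$ without changing $f$. The upper bounds therefore hold for all responses in this interval.

**Recorded characteristics.** The tests use no covariates or machine predictions. The lower bounds are unaffected by such information in populations where it is independent of the hidden variables in our constructions, since it can then be included in the seed. Covariates can help against particular alternatives, but not in the worst case.

**Matrix queries.** Part (iii) is proved by comparing $P_0$ with $P_\sigma$. It implies that estimating the largest singular value of an $n\times n$ sign matrix within $\epsilon n$, with probability $0.9$, requires $\epsilon^{-4+o(1)}$ adaptive entry queries when $n$ is a large enough multiple of $\epsilon^{-2}$. Indeed, that singular value is $O_p(\sqrt n)$ under $P_0$ and at least $u'Yv/n=\sigma n+O_p(1)$ under $P_\sigma$, so we may take $\sigma=4\epsilon$. This matches the exponent in the sampling bound of Swartworth and Woodruff (2025).

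# 6 Conclusion

Assignments that are equally precise for corpus means can differ completely in what they reveal about the annotators. With fixed caps, uniform matching cannot consistently detect hidden camps below a fixed strength, at any budget. Disjoint panels remove this barrier without changing the variance of weighted means, and no adaptive design improves on their order when $B\ge mK(\log B)^4$.

Two gaps remain. We have not determined the exact constant for adaptive designs. For very large caps, our upper and lower bounds differ by a factor of order $2^{\sqrt{\log_2B}}(\log B)^{1/2}$.

## Declaration of AI use

This paper was written by Claude, an AI system.

## References

Blanchet, J. and A. Stauffer (2013): "Characterizing Optimal Sampling of Binary Contingency Tables via the Configuration Model," *Random Structures & Algorithms*, 42, 159–184.

Eldan, R., F. Koehler, and O. Zeitouni (2022): "A Spectral Condition for Spectral Gap: Fast Mixing in High-Temperature Ising Models," *Probability Theory and Related Fields*, 182, 1035–1051.

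Finner, H. (1992): "A Generalization of Hölder's Inequality and Some Probability Inequalities," *The Annals of Probability*, 20, 1893–1901.

Galvin, D. and P. Tetali (2004): "On Weighted Graph Homomorphisms," in *Graphs, Morphisms and Statistical Physics*, American Mathematical Society, 97–104.

Gordon, M. L., M. S. Lam, J. S. Park, K. Patel, J. T. Hancock, T. Hashimoto, and M. S. Bernstein (2022): "Jury Learning: Integrating Dissenting Voices into Machine Learning Models," in *Proceedings of CHI*.

Ingster, Y. I. and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Janson, S. (1988): "Normal Convergence by Higher Semiinvariants with Applications to Sums of Dependent Random Variables and Random Graphs," *The Annals of Probability*, 16, 305–312.

Janson, S. (1995): "Random Regular Graphs: Asymptotic Distributions and Contiguity," *Combinatorics, Probability and Computing*, 4, 369–405.

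Jha, A. (2026): "Whose Gold? Annotator-Pool Disagreement Is Large at the Item Level, and Hidden by Small Leaderboards," arXiv:2608.15980.

Jiang, Z. (2026): "Subjective Annotation Studies: Valid Inference and Annotation Design," Working paper, University College London.

Jin, J., Z. T. Ke, and S. Luo (2021): "Optimal Adaptivity of Signed-Polygon Statistics for Network Testing," *The Annals of Statistics*, 49, 3408–3433.

Kahn, J. (2001): "An Entropy Approach to the Hard-Core Model on Bipartite Graphs," *Combinatorics, Probability and Computing*, 10, 219–237.

Karger, D. R., S. Oh, and D. Shah (2014): "Budget-Optimal Task Allocation for Reliable Crowdsourcing Systems," *Operations Research*, 62, 1–24.

Lelarge, M., L. Massoulié, and J. Xu (2015): "Reconstruction in the Labelled Stochastic Block Model," *IEEE Transactions on Network Science and Engineering*, 2, 152–163.

Lubetzky, E. and Y. Zhao (2015): "On Replica Symmetry of Large Deviations in Random Graphs," *Random Structures & Algorithms*, 47, 109–146.

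Mardia, J., K. A. Verchand, and A. S. Wein (2024): "Low-Degree Phase Transitions for Detecting a Planted Clique in Sublinear Time," in *Proceedings of COLT*.

McCarthy, C. A. (1967): "$c_p$," *Israel Journal of Mathematics*, 5, 249–271.

McKay, B. D. (2010): "Subgraphs of Random Graphs with Specified Degrees," in *Proceedings of the International Congress of Mathematicians*, vol. IV, 2489–2501.

Mossel, E., J. Neeman, and A. Sly (2015): "Reconstruction and Estimation in the Planted Partition Model," *Probability Theory and Related Fields*, 162, 431–461.

Plank, B. (2022): "The 'Problem' of Human Label Variation: On Ground Truth in Data, Modeling and Evaluation," in *Proceedings of EMNLP*, 10671–10682.

Rácz, M. Z. and B. Schiffer (2020): "Finding a Planted Clique by Adaptive Probing," *ALEA*, 17, 775–790.

Simchowitz, M., A. El Alaoui, and B. Recht (2018): "Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law," in *Proceedings of STOC*.

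Swartworth, W. and D. P. Woodruff (2025): "Tight Sampling Bounds for Eigenvalue Approximation," in *Proceedings of SODA*.

Tropp, J. A. (2011): "Freedman's Inequality for Matrix Martingales," *Electronic Communications in Probability*, 16, 262–270.

Tsirmpas, D. and J. Pavlopoulos (2026): "Are We Chasing Ghosts? Quantifying Unattributable Polarization, and Attributing the Rest to Annotator Groups," arXiv:2602.06055.

# Appendix

## A Conventions and cited results

Write $f_i=f(\theta_i,\cdot)$, write $\mathbb E_0$ for expectation under $P_0$, and let $(x)_r=x(x-1)\cdots(x-r+1)$. Matrix norms are operator norms. An adaptive design selects pairs using only its seed and past labels. Its likelihood ratio at any transcript therefore equals that of the fixed design with the same assignment.

We use four published results.

**(T1) Uniform matching.** Fix $m$, $K$ and a set $F$ of pairs, with degrees $d_i$ and $d_j$. Under (D2), all pairs in $F$ are assigned with probability

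$$\{1+O(B^{-1})\}\frac{\prod_i(K)_{d_i}\prod_j(m)_{d_j}}{(B)_{|F|}}$$

(McKay, 2010, Theorem 2.2). Moreover, (D2) is a uniform pairing of annotator slots with document slots, conditioned on having no repeated pair. That event has probability bounded away from zero (Blanchet and Stauffer, 2013).

**(T2) Dependency graphs.** A sum of $N\to\infty$ uniformly bounded variables is asymptotically normal if its variance is of order $N$ and the variables have a dependency graph of bounded degree (Janson, 1988, Theorem 2).

**(T3) Matrix martingales.** Let $U_t$ be predictable symmetric $d\times d$ matrices and let $Y_t$ be conditionally fair signs. Then

$$\Pr\Big(\max_t\Big\|\sum_{t'\le t}Y_{t'}U_{t'}\Big\|\ge x,\ \Big\|\sum_tU_t^2\Big\|\le v\Big)\le2d\,e^{-x^2/(2v)}.$$

This is the master tail bound of Tropp (2011), applied with $\log\cosh(yU)\preceq y^2U^2/2$.

**(T4) Ising models.** Let $x\in\{\pm1\}^d$ have law proportional to $\exp(x'Hx/2)$, with $0\preceq H\prec I$. For every function $\phi$,

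$$(1-\|H\|)\operatorname{Var}\phi\le\sum_p\mathbb E\operatorname{Var}(\phi\mid x_{-p})$$

(Eldan et al., 2022, Theorem 1).

## B Proofs for preassigned designs

For a fixed assignment, let $N_\ell$ be its number of cycles of length $2\ell$. Let $L$ be the likelihood ratio of $P_\sigma$ to $P_0$.

**Lemma 1.** $\ \mathbb E_0L^2\le\exp\big(\sum_{\ell\ge2}N_\ell\sigma^{4\ell}\big)$.

*Proof.* Expand $L=\mathbb E_{u,v}\prod(1+\sigma Y_{ij}u_iv_j)$. This gives $L=\sum_F\sigma^{|F|}Y^F$, where $F$ ranges over edge sets with all degrees even and $Y^F$ is the product of their labels. Hence $\mathbb E_0L^2=\sum_F\sigma^{2|F|}$. Every such $F$ is an edge-disjoint union of cycles, so the sum is at most $\prod_\ell(1+\sigma^{4\ell})^{N_\ell}$. □

### B.1 Proof of Theorem 1

Put $\nu_\ell=\Delta^\ell/(2\ell)$. By (T1), for each fixed $\ell\ge2$, we have $\mathbb EN_\ell\to\nu_\ell$ and $\mathbb EN_\ell(N_\ell-1)\to\nu_\ell^2$. The expected number of intersecting pairs of such cycles tends to zero, because their union has more edges than vertices.

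*Part (i).* In the unconditioned pairing, the expected number of $2\ell$-cycles is zero if $2\ell>B$. Otherwise it is

$$\frac{\Delta^\ell}{2\ell}\,\frac{(B/K)_\ell K^\ell\,(B/m)_\ell\, m^\ell}{(B)_{2\ell}}\le\frac{\Delta^\ell}{2\ell}\prod_{r=0}^{\ell-1}\frac{B-2r}{B-2r-1}\le\frac{\Delta^\ell}{2\ell}\prod_{r=1}^{\ell}\frac{2r}{2r-1}\le\Delta^\ell.$$

By (T1), $\mathbb EN_\ell$ is therefore at most a constant times $\Delta^\ell$, uniformly in $\ell$ and $B$. Given the assignment, $\mathrm{KL}\le\log\mathbb E_0L^2$. Lemma 1 and dominated convergence give

$$\limsup\mathrm{KL}\le\sum_{\ell\ge2}\frac{\lambda^\ell}{2\ell},$$

which is the stated bound. If both errors of a test vanished, the divergence between the laws of its decision would tend to infinity.

*Part (ii).* The product of the labels around a $2\ell$-cycle has mean $\operatorname{tr}(\mu\otimes\mu+\tau)^\ell$. This equals $\|\mu\|^{2\ell}$ when $s=0$. In general it is at least $\|\mu\|^{2\ell}+s^{2\ell}$, because $\operatorname{tr}(A+A')^\ell\ge\operatorname{tr}A^\ell+\operatorname{tr}A'^\ell$ for positive operators $A$ and $A'$ (McCarthy, 1967).

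Let $\widehat M$ be the average, over documents, of the product of two labels on the document. It has mean $\|\mu\|^2$ and variance $O(1/B)$, uniformly over populations. Reject when the average product around the $2\ell$-cycles exceeds $\widehat M^\ell+\sigma^{2\ell}/2$.

Outside an event of probability $4/\nu_\ell+o(1)$, there are at least $\nu_\ell/2$ such cycles and they are vertex-disjoint. Their products are then independent. By Chebyshev's inequality, both errors are at most $4/\nu_\ell+64\ell\lambda^{-\ell}+o(1)$. Letting $\ell$ grow slowly with $B$ completes the proof. □

### B.2 Proof of Theorem 2

*Lower bound.* Choose $\sigma$ so that $\sigma^8B\Delta/4=h_*^2$, where $0<h_*<2z_\alpha$. Take any sequence of fixed assignments. Each edge lies in at most $\Delta^{\ell-1}$ cycles of length $2\ell$. Hence $N_2\le B\Delta/4$ and

$$\sum_{\ell\ge3}N_\ell\sigma^{4\ell}=O(B\sigma^{12})\to0.$$

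Pass to a subsequence on which $\sigma^8N_2\to h^2\le h_*^2$. Lemma 1 gives $\limsup\mathbb E_0L^2\le e^{h^2}$.

Let $S$ be the sum of $Y^F$ over four-cycles $F$. Under $P_0$ it has mean zero and variance $N_2$. Under $P_\sigma$ it has mean $\sigma^4N_2$ and variance $N_2\{1+O(\sigma^4)\}$. By (T2), or by Chebyshev's inequality when $h=0$, the statistic $\sigma^4S$ converges in law to $\mathcal N(0,h^2)$ under $P_0$ and to $\mathcal N(h^2,h^2)$ under $P_\sigma$.

We now argue as in Janson (1995). Along a further subsequence, $(L,\sigma^4S)\Rightarrow(L_\infty,hZ)$ under $P_0$, with $Z$ standard normal. Uniform integrability and the two normal limits give

$$\mathbb E[L_\infty\mid hZ]=e^{hZ-h^2/2}.$$

The right side has second moment $e^{h^2}$, which by Fatou's lemma is at least $\mathbb EL_\infty^2$. Hence $L_\infty=e^{hZ-h^2/2}$. These laws increase with $h$ in the convex order. For every $b>0$ we therefore have

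$$\limsup_{B\to\infty}\ \sup_{\text{assignments}}\mathbb E_0(L-b)_+\le\mathbb E\big(e^{h_*Z-h_*^2/2}-b\big)_+.$$

Any test of size $\alpha$, with a possibly random assignment, has power at most $b\alpha+\sup\mathbb E_0(L-b)_+$. Taking $b=e^{h_*z_\alpha-h_*^2/2}$ bounds its limiting power by $\Pr(Z>z_\alpha-h_*)$, which is less than $1-\alpha$.

*Upper bound.* Use $n=\lfloor B/(mK)\rfloor$ panels and put $p=\binom m2$. For document $j$, let

$$X_j=(Y_{ij}Y_{i'j})_{i<i'}\in\{\pm1\}^p.$$

Write $\Omega=\operatorname{Cov}(X_j)$, and let $\Lambda$ be the covariance between $X_j$ and $X_k$ for two documents in the same panel. Given the types, the coordinate $(i,i')$ has mean

$$\langle f_i,f_{i'}\rangle=\|\mu\|^2+\langle\mu,f_i-\mu\rangle+\langle\mu,f_{i'}-\mu\rangle+\langle f_i-\mu,f_{i'}-\mu\rangle. \tag{B.1}$$

The last terms have variance $\rho$. They are uncorrelated with each other and with the linear terms. Thus $\Lambda\succeq\rho I$, and $\Lambda=0$ when $s=0$.

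Let $\widehat\Omega$ and $\widehat\Lambda$ be the sample analogues, centered at the overall mean. Fix $\epsilon>0$, put $\widehat Q=(\widehat\Omega+\epsilon I)^{-2}$, and reject when

$$T=\Big\{n\tbinom K2\big/\operatorname{tr}\widehat Q\Big\}^{1/2}\operatorname{tr}(\widehat Q\widehat\Lambda)>z_\alpha.$$

Write $T=T_1+T_0$, where $T_1$ has $\Lambda$ in place of $\widehat\Lambda$. Under the null, $T_1=0$. In general, $\operatorname{tr}\widehat\Omega\le p$ and Jensen's inequality give $\operatorname{tr}\widehat Q\ge p(1+\epsilon)^{-2}$, so

$$T_1\ge\frac{\rho}{1+\epsilon}\Big\{np\tbinom K2\Big\}^{1/2}=\{1+o(1)\}\frac{\rho\sqrt{B\Delta/4}}{1+\epsilon}.$$

Consider any sequence of populations, and pass to a subsequence on which $\rho$ and $\Omega$ converge. Panels are independent and their statistics are bounded, so $T_0=O_p(1)$. If $\lim\rho>0$, the test rejects with probability tending to one.

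Suppose instead that $\rho\to0$. The conditional mean, given the types, of a product of $r$ labels on one document has variance

$$\mathbb E\big[\{\mu(W)\mu(W')+\tau(W,W')\}^r-\{\mu(W)\mu(W')\}^r\big]\le r\sqrt\rho\to0.$$

The $K$ vectors in a panel are therefore asymptotically independent in total variation. Estimating the overall mean changes $\widehat\Lambda$ by $O_p(1/n)$. With $Q=(\Omega+\epsilon I)^{-2}$, the Lindeberg theorem gives $T_0\Rightarrow\mathcal N(0,v)$, where

$$v=\frac{\operatorname{tr}(Q\Omega Q\Omega)}{\operatorname{tr}Q}\le\Big(\frac p{p+\epsilon}\Big)^2<1.$$

Since $\rho\ge s^4$, both errors are eventually below $\alpha$, uniformly over the null and over alternatives with $s^4\sqrt{B\Delta/4}\ge2z_\alpha(1+\epsilon)$. As $\epsilon$ is arbitrary, the theorem follows. □

## C Proof of Theorem 3(i)

From now on, constants depend only on $\alpha$. Put $\epsilon=\alpha/4$ and $\mathcal L=\log(2B/\epsilon)$. Since $s\le1$, we may assume that $B$ is large.

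Lower the caps if necessary so that $mK\le B/(16\mathcal L)$. This can be done while keeping $2\le m\le K$, and leaving $mK\ge cB/\mathcal L$ if any reduction is made. Put $\delta=(BmK)^{-1/2}$ for the new caps. It suffices to detect whenever

$$\rho\ge C(\delta+\mathcal L^2/B). \tag{C.1}$$

### C.1 Quartets

A *quartet* is a group of four annotators. It produces observations in $[-1,1]$ at a cost of four labels each.

- If $m\ge4$, all four label the same document, and the observation is $(Y_{1j}-Y_{2j})(Y_{3j}-Y_{4j})/4$.
- If $m\le3$, the first two label one document and the last two label another. The observation is $(Y_{1j}Y_{2j}-Y_{3j'}Y_{4j'})/2$.

Given the types, a quartet's observations are i.i.d. with some mean $\kappa$. When $s=0$, we have $\kappa=0$ almost surely. Put $t=\mathbb E\kappa^2$. Then $t=\rho/4$ in the first case, and (B.1) gives $t\ge\rho/2$ in the second.

We spend half the budget on each of two tests, and reject if either does.

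### C.2 Rare, strong disagreement

For each $k=1,2,4,\dots$ not exceeding $K$, run $n_k=\lfloor B/(16k\mathcal L)\rfloor\ge1$ separate quartets for $k$ observations each. There are at most $2\mathcal L$ values of $k$, so the cost is at most $B/2$. Reject if some quartet's average exceeds $\sqrt{2\mathcal L/k}$ in absolute value.

By Hoeffding's inequality, all averages are within that distance of their $\kappa$, except with probability $\epsilon$. Thus the size is at most $\epsilon$. Outside the same exceptional event, the test rejects if some quartet at level $k$ has $\kappa^2>8\mathcal L/k$.

Put $p_k=\Pr(\kappa^2>8\mathcal L/k)$ and $x_0=16\mathcal L/K$. Splitting the range of $\kappa^2$ dyadically gives

$$\mathbb E[\kappa^2\mathbf 1\{\kappa^2>x_0\}]\le16\mathcal L\sum_kp_k/k.$$

Suppose the left side is at least $t/2$. Then $\sum_kn_kp_k\ge Bt/(1024\mathcal L^2)$. Under (C.1), a quartet of the required kind occurs with probability at least $1-\epsilon$, so the test has power at least $1-2\epsilon$.

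### C.3 Diffuse disagreement

If $m\le3$, run $\lfloor B/(8K)\rfloor$ quartets for $K$ observations each. If $m\ge4$, use $\lfloor B/(2mK)\rfloor$ panels and divide each panel's annotators into $\lfloor m/2\rfloor$ couples. Any two couples in a panel form a quartet.

Let $\widehat t$ be the average, over quartets and pairs of distinct observations, of the product of the two observations. Its conditional mean $\bar t$ given the types is the average of $\kappa^2$ over quartets. We claim that

$$\mathbb E(\widehat t-\bar t)^2\le C(t^{3/2}\delta^{1/2}+t\delta+\delta^2). \tag{C.2}$$

Two terms of $\widehat t$ have zero conditional covariance unless they share a document. Otherwise their expected conditional covariance is at most the expectation of their product.

If $m\le3$, that expectation is at most $t$ for two terms sharing one observation, and at most one for identical terms. The left side of (C.2) is then at most $C\{t/B+1/(BK)\}$. This suffices because $\delta\ge1/B$.

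If $m\ge4$, let $V(\vartheta,w)$ be the conditional mean of half the difference between the two labels of a couple of type $\vartheta$. Then $|V|\le1$, and its singular values $\varsigma_r$ satisfy $\sum_r\varsigma_r^4=t$. Each term of $\widehat t$ is the product of four half-differences, from two couples and two documents. The expected product of two terms is bounded as follows.

1. *One shared document and no shared couple.* It equals $\mathbb E\,b(W)^2$, where $b(w)=\mathbb E_{W'}\{\mathbb E_\vartheta V(\vartheta,w)V(\vartheta,W')\}^2$. Since $b\le\varsigma_1^2\le t^{1/2}$ and $\mathbb Eb=t$, it is at most $t^{3/2}$.
2. *One shared document and one shared couple.* Integrating out the unshared vertices bounds it by the squared $L^2$ norm of the kernel $VV^*V$. This is $\sum_r\varsigma_r^6\le t^{3/2}$.
3. *Distinct terms sharing both couples or both documents.* Integrate out one unshared vertex from each term. This leaves a squared inner product with mean $t$, times factors bounded by one, so the bound is $t$.
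4. *Identical terms.* The bound is one.

Within a panel, cases 1 and 2 make up a fraction at most $C/K$ of all pairs of terms. Case 3, with a document shared, makes up at most $C/(m^2K)+C/K^2$. Case 4 makes up at most $C/(mK)^2$. Dividing by the number of panels and using $m\le K$ gives

$$\mathbb E(\widehat t-\bar t)^2\le C(t^{3/2}m/B+t/B+\delta^2).$$

Since $m/B\le B^{-1/2}\le\delta^{1/2}$, this proves (C.2).

Reject when $\widehat t>C_1\delta$. Under the null, $t=\bar t=0$, so (C.2) makes the size at most $\epsilon$ for large $C_1$.

It remains to treat alternatives with $\mathbb E[\kappa^2\mathbf 1\{\kappa^2\le x_0\}]\ge t/2$. A fraction at most $CK/B$ of pairs of quartets share an annotator. The average of the truncated variables over quartets therefore has variance at most $C(K/B)x_0t\le C\mathcal Lt/B$.

Take the constant in (C.1) large. Chebyshev's inequality then gives $\bar t\ge t/4$ and $|\widehat t-\bar t|\le t/8$, each with probability at least $1-\epsilon$. On these events $\widehat t\ge t/8>C_1\delta$. The combined test thus has both errors at most $2\epsilon\le\alpha$. □

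## D Lower bounds for adaptive designs

### D.1 Proof of Theorem 3(ii)

We first record three consequences of (T4).

**Lemma 2.** *Let $x$ have law proportional to $\exp(x'Hx/2)$ on a sign cube, where $H$ is symmetric and $\|H\|\le1/4$. For all coefficients $b_p$ and $b_{pq}$,*

$$\mathbb E(b'x)^2\le2\|b\|^2,\qquad \operatorname{Var}\sum_{p<q}b_{pq}x_px_q\le8\sum_{p<q}b_{pq}^2,\qquad \mathbb E(b'x)^4\le20\|b\|^4.$$

*Proof.* Adding $I/4$ to $H$ does not change the law. Hence (T4) gives $\operatorname{Var}\phi\le2\sum_p\mathbb E(\partial_p\phi)^2$, where $\partial_p\phi$ is half the change in $\phi$ when $x_p$ moves from $-1$ to $1$. Linear forms have mean zero by symmetry, which gives the first bound. The partial differences of a quadratic form are linear forms, which gives the second. Applying the second bound to $(b'x)^2$ gives the third. □

Put $\epsilon=(1-2\alpha)/4$ and $\gamma=c_0(BmK)^{-1/4}$, with $c_0$ small. We may assume that the design collects exactly $B$ labels, using a pool of $B$ annotators and $B$ documents.

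*Step 1: the alternative.* Give each annotator a fair sign $u_i$. Independently, give each document $2m$ signs, called *slots*, with the Curie–Weiss law proportional to

$$\exp\Big\{\frac\gamma2\Big(\sum_{r=1}^{2m}x_{jr}\Big)^2\Big\}.$$

The identity $e^{\gamma y^2/2}=\mathbb Ee^{\sqrt\gamma Zy}$, for standard normal $Z$, shows that the slots are conditionally i.i.d. given a symmetric random mean $w_j$. Let $P_1$ be the population with $f=u_iw_j$. Then $\mu=0$ and $s^2=\mathbb Ew_j^2=\mathbb E[x_{j1}x_{j2}]$.

Given the sum $y$ of the other slots, the odds of $x_{j1}=x_{j2}$ are $e^{2\gamma}\cosh(2\gamma y)\ge e^{2\gamma}$. Hence

$$s^2\ge\tanh\gamma\ge\gamma/2.$$

We can generate the study under $P_1$ by letting the $r$th label on document $j$, if supplied by annotator $i$, equal $u_ix_{jr}$. The last $m$ slots of each document are never used. Call them *reserve* slots.

Let $\mathcal F_t$ be generated by the seed and the first $t$ labels, and let $x$ collect the annotator signs and the unused slots. A used slot equals $Y_{ij}u_i$. Substituting this into the prior shows that the posterior law of $x$ is proportional to $\exp(x'H_tx/2)$.

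To describe $H_t$, let $A_t$ be the matrix of observed labels, with zeros elsewhere. Let $O_t$ be $A_tA_t'$ with its diagonal set to zero. The nonzero entries of $H_t$ are:

- $\gamma(O_t)_{ii'}$ between annotators $i$ and $i'$;
- $\gamma Y_{ij}$ between annotator $i$ and each unused slot of a document $j$ that $i$ has labelled;
- $\gamma$ between two unused slots of the same document.

Let $(i_t,j_t)$ be the pair queried at step $t$. Let $r_t$ be the squared length of row $i_t$ of $H_{t-1}$, and put $\Theta=10\gamma^2BmK/\epsilon$. Define $T$ as the largest $t\le B$ such that

$$\max_{t'\le t}\|H_{t'-1}\|\le\tfrac14\qquad\text{and}\qquad\sum_{t'\le t}r_{t'}\le\Theta.$$

These are functions of the transcript, so they are also defined under $P_0$. Note that $\{T\ge t\}\in\mathcal F_{t-1}$.

*Step 2: $P_0(T<B)\le2\epsilon$.* Under $P_0$, the entries of $O_t$ are martingales with $\mathbb E_0\sum_{i,i'}(O_B)_{ii'}^2\le2mB$. Each annotator is queried at most $K$ times, so

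$$\sum_tr_t\le\gamma^2\Big\{K\sum_{i,i'}\max_t(O_t)_{ii'}^2+2mKB\Big\}.$$

By Doob's inequality the expectation is at most $10\gamma^2BmK$. The sum therefore exceeds $\Theta$ with probability at most $\epsilon$.

Next put $\mathcal L=\log(6B^2/\epsilon)$. Let $A_t^{(r)}$ retain only the first $r$ labels of each document. Apply (T3) to its symmetric dilation, whose variance matrix is diagonal with entries at most $K$. Except with probability $4mBe^{-\mathcal L}$,

$$\|A_t^{(r)}\|^2\le2K\mathcal L\qquad\text{for all }r\le m\text{ and all }t.$$

The increment of $O_t$ is $Y_tU_t$, with $U_t=e_{i_t}b_t'+b_te_{i_t}'$. Here $b_t$ is column $j_t$ of $A_{t-1}$, which is orthogonal to the coordinate vector $e_{i_t}$. Hence

$$\sum_tU_t^2=\sum_t\big(\|b_t\|^2e_{i_t}e_{i_t}'+b_tb_t'\big)\preceq mK\,I+\sum_{r<m}A_B^{(r)}A_B^{(r)\prime}.$$

On the preceding event this has norm at most $3mK\mathcal L$. A second use of (T3) gives $\max_t\|O_t\|\le\sqrt{6mK}\,\mathcal L$, except with further probability $2Be^{-\mathcal L}$. With probability at least $1-\epsilon$, therefore, for every $t$,

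$$\|H_t\|\le\gamma\big(\|O_t\|+\sqrt{2m}\,\|A_t\|+2m\big)\le7\gamma\sqrt{mK}\,\mathcal L\le\frac{7c_0\mathcal L}{\log B}.$$

The last inequality uses $B\ge mK(\log B)^4$. The bound is at most $1/4$ for small $c_0$.

*Step 3: the effect of one label.* Now work under $P_1$ at a step $t\le T$. Write $(i,j)$ for the queried pair and $k$ for the slot about to be used, so that $Y=u_ix_k$. Brackets and covariances refer to the posterior given $\mathcal F_{t-1}$.

Put $h=H_{t-1}x$. Annotator $i$ has not labelled document $j$, so neither $h_i$ nor $h_k$ involves $u_i$ or $x_k$. Given all other signs, $u_i$ and $x_k$ are therefore independent with means $\tanh h_i$ and $\tanh h_k$. Row $k$ of $H_{t-1}$ has squared length at most $\min(2m\gamma^2,1/16)$. Lemma 2 gives

$$\langle Y\rangle^2\le\langle h_k^2\rangle\le\min(4m\gamma^2,1/8),\qquad\langle h_i^2h_k^2\rangle\le40m\gamma^2r_t. \tag{D.1}$$

A quadratic form in the other signs has the same covariance with $Y$ as with $\tanh h_i\tanh h_k$. Apply Cauchy–Schwarz and Lemma 2, and maximize over forms with unit coefficient norm. This gives

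$$\sum_{\substack{p<q\\ p,q\notin\{i,k\}}}\operatorname{Cov}(x_px_q,Y)^2\le320\,m\gamma^2r_t. \tag{D.2}$$

The same argument with linear forms gives

$$\sum_{p\ne i}\langle u_ix_p\rangle^2\le4r_t. \tag{D.3}$$

Because $Y$ is binary, observing it changes the posterior mean of any $\phi$ by an increment with conditional variance

$$\frac{\operatorname{Cov}(\phi,Y)^2}{\operatorname{Var}Y}\le2\operatorname{Cov}(\phi,Y)^2. \tag{D.4}$$

*Step 4: accumulating the increments.* For an annotator $a$ and distinct documents $b,b'$, define the martingales

$$M_{ab}(t)=\mathbb E_1[u_aw_b\mid\mathcal F_t],\qquad G_{bb'}(t)=\mathbb E_1[w_bw_{b'}\mid\mathcal F_t].$$

They start at zero. Their values are unchanged if $w_b$ or $w_{b'}$ is replaced by any unused slot of that document. In particular $\langle Y\rangle=M_{ij}(t-1)$.

Each $G_{bb'}$ is represented by $m^2$ pairs of reserve slots. Summing (D.2) and (D.4) over $t\le T$ gives

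$$m^2\sum_{b<b'}\mathbb E_1G_{bb'}(T)^2\le640\,m\gamma^2\Theta.$$

Each document is queried at most $m$ times. Doob's inequality therefore yields

$$\mathbb E_1\sum_{t\le T}\sum_{b\ne j_t}G_{bj_t}(t-1)^2\le m\sum_{b\ne b'}\mathbb E_1\max_{t\le T}G_{bb'}(t)^2\le C\gamma^2\Theta. \tag{D.5}$$

Stop $M_{ab}$ at time $T$ or just before the pair $(a,b)$ is queried, whichever comes first, and call the result $\widetilde M_{ab}$. This is a stopping time, since each query is chosen before its label is seen. No pair is queried twice, so

$$\sum_{t\le T}\langle Y_t\rangle^2\le\sum_{a,b}\widetilde M_{ab}^2.$$

At step $t$, only pairs $(a,b)\ne(i,j)$ contribute increments to the right side. Let $p(b)$ be a reserve slot of document $b$. There are $m$ equivalent choices of it, so (D.2) gives

$$\sum_{a\ne i}\sum_b\operatorname{Cov}(u_ax_{p(b)},Y)^2\le320\gamma^2r_t.$$

For $a=i$ and $b\ne j$, we have

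$$\operatorname{Cov}(u_ix_{p(b)},Y)=G_{bj}(t-1)-M_{ib}(t-1)\langle Y\rangle.$$

By (D.1) and (D.3), the squares of the second terms sum over $b$ to at most $(4r_t/m)(4m\gamma^2)=16\gamma^2r_t$. Combining these bounds with (D.4) and (D.5),

$$\mathbb E_1\sum_{t\le T}\langle Y_t\rangle^2\le C\gamma^2\Theta=10Cc_0^4/\epsilon. \tag{D.6}$$

*Step 5: conclusion.* A sign with mean $y$ has Kullback–Leibler divergence at most $y^2$ from a fair sign. By the chain rule, (D.6) bounds the divergence between the transcripts stopped at $T$. For small $c_0$, Pinsker's inequality makes their total variation distance at most $\epsilon$.

The event that a test accepts and $T=B$ is determined by the stopped transcript. Step 2 therefore gives

$$P_0(\text{accept})\le2\epsilon+P_0(\text{accept},\,T=B)\le3\epsilon+P_1(\text{accept}).$$

The two errors sum to at least $1-3\epsilon>2\alpha$. Hence $s^*\ge\sqrt{\gamma/2}$. □

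### D.2 Proof of Theorem 3(iii)

For $\sigma\in(0,1]$, let $R(\sigma)$ be the supremum of $\log\mathbb E_0L_\sigma^2$ over all adaptive designs with at most $B$ labels and no caps. Here $L_\sigma$ is the likelihood ratio of $P_\sigma$ to $P_0$. Since $L_\sigma\le2^B$ and $\mathbb E_0L_\sigma=1$, we have $R(\sigma)\le B$.

**Lemma 3** (Signal doubling)**.** *Put $\sigma'=2\sigma/(1+\sigma^2)$ and $\epsilon(\sigma)=2\sigma^2\sqrt B$. If $\epsilon(\sigma)\le1/2$, then*

$$R(\sigma)\le\epsilon(\sigma)\{1+R(\sigma')\}.$$

*Proof.* Fix a design and let $E$ be its random set of queried pairs. For $e=(i,j)$, write $x_e=u_iv_j$. Then

$$L_\sigma=\mathbb E_x\prod_{e\in E}(1+\sigma Y_ex_e).$$

As usual (Ingster and Suslina, 2003), we express $L_\sigma^2$ through two independent copies of the signs. The second copy can be written as $x_ez_e$, where $z_e=z_iz_j$ for independent fair signs attached to the annotators and documents. For each pair,

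$$(1+\sigma Y_ex_e)(1+\sigma Y_ex_ez_e)=(1+\sigma^2z_e)\big(1+\mathbf 1\{z_e=1\}\,\sigma'Y_ex_e\big).$$

Hence $\mathbb E_0L_\sigma^2=\mathbb E_z\mathbb E_0[\Pi^zL^z]$, where

$$\Pi^z=\prod_{e\in E}(1+\sigma^2z_e),\qquad L^z=\mathbb E_x\prod_{e\in E:\,z_e=1}(1+\sigma'Y_ex_e).$$

For fixed $z$, consider the following new design. It runs the original one, but whenever a pair with $z_e=-1$ is requested, it tosses a fair coin in place of collecting the label. It uses at most $B$ labels, and its likelihood ratio at signal $\sigma'$ is $L^z$. Under $P_0$, its simulated transcript has the original law. Thus

$$\mathbb E_0L^z=1,\qquad\mathbb E_0(L^z)^2\le e^{R(\sigma')}.$$

Put $q=1/\epsilon(\sigma)\ge2$ and $p=q/(q-1)$. Interpolating between the first and second moments gives $\|L^z\|_p\le e^{R(\sigma')/q}$.

Under $P_0$, the set $E$ is independent of $z$. Condition on $E$, and let $D$ be its zero–one incidence matrix, so that $\operatorname{tr}(D'D)\le B$. Put $y=q\sigma^2=1/(2\sqrt B)$. The bound $\cosh b\le e^{b^2/2}$ lets us replace the signs on each side in turn by standard normal variables. This gives

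$$\mathbb E_z(\Pi^z)^q\le\mathbb E_z\exp\Big(y\sum_{e\in E}z_e\Big)\le\det(I-y^2D'D)^{-1/2}\le(1-y^2B)^{-1/2}=\frac2{\sqrt3}.$$

Hence $\log\|\Pi^z\|_q\le1/q$. Hölder's inequality completes the proof. □

Let $n=\lceil\sqrt{\log_2B}\rceil$ and fix $\eta\in(0,1/2]$. Take any $\sigma_0>0$ with $\epsilon(\sigma_0)\le\eta4^{-n}$, and define $\sigma_{k+1}=\sigma_k'$. Since $\sigma_{k+1}\le2\sigma_k$, we have $\epsilon(\sigma_k)\le\eta4^{k-n}$ for $k<n$. Applying Lemma 3 $n$ times gives

$$R(\sigma_0)\le2\epsilon(\sigma_0)+R(\sigma_n)\prod_{k<n}\epsilon(\sigma_k)\le\frac\eta2+B\eta\,2^{-n(n+1)}\le2\eta.$$

Under every design, the total variation distance between $P_{\sigma_0}$ and $P_0$ is therefore at most $\tfrac12(e^{2\eta}-1)^{1/2}$. Choose $\eta$ so that this is less than $1-2\alpha$. No test then has both errors at most $\alpha$. The largest admissible $\sigma_0$ equals $\sqrt{\eta/2}\;2^{-n}B^{-1/4}$, which is at least $c\,B^{-1/4}2^{-\sqrt{\log_2B}}$. □
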